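# The Sparsity Limit of Neural Algorithms for Sparse Coding

Claude

*Autonomous unpublished manuscript*

## Abstract

*Sparse coding* asks for a dictionary in which given data have sparse representations. Arora, Ge, Ma and Moitra proved that a Hebbian update rule learns a $\mu$-incoherent dictionary in $\mathbb R^n$ from a warm start, up to sparsity $\sqrt n/(\mu\log n)$. We show that the true limit of this rule is $\Theta(\sqrt n)$, and that decoding is not what sets it. At sparsity $8\sqrt n$ we construct an instance of their model in which every matrix within constant column-wise distance of the true dictionary decodes correctly, yet no run of the rule can stay within that distance. At larger sparsity $k$, correlations of relative size $O(\sqrt n/k)$ between pairs of dictionary elements have the same effect. A matching convergence theorem shows that both bounds are tight up to constants. Changing the Hebbian nonlinearity does not help: every admissible nonlinear rule, started at the true dictionary, can collapse all columns onto one direction. For the linear rule of Olshausen and Field, we show that the projection step in the earlier analysis is unnecessary below sparsity $c\sqrt n$ and cannot be dropped at $3\sqrt n$.

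## 1 Introduction

In *sparse coding* we see samples $y=A^*x^*$, where $A^*$ is an unknown $n\times m$ dictionary and each $x^*$ has at most $k$ nonzero entries. The goal is to learn $A^*$. Olshausen and Field [OF97] proposed that a neural circuit could do this by local updates. The circuit stores an estimate $A$ in its synapses and computes a code $x$ for each sample. It then changes each synapse according to the activity at its two ends, which are a coordinate of the residual $y-Ax$ and a coordinate of $x$.

Arora, Ge, Ma and Moitra [AGMM15] gave the first convergence proof for such a circuit. It applies for $k\lesssim\sqrt n/(\mu\log n)$, and it asks little of the supports: single elements and pairs must appear with roughly the right probabilities. They close by observing that alternating minimization seems to stop working beyond sparsity $\sqrt n$.

**Decoding vs. Learning.** Either half of the algorithm could be responsible. Section 2 of [AGMM15] attributes the limit to decoding, and suggests that with correct signs and supports the update would make progress up to nearly linear sparsity. We prove that in their model the opposite holds. For a dictionary with $\mu=O(1)$, threshold decoding works up to nearly linear sparsity. The update fails at $O(\sqrt n)$, even with correct decoding, infinitely many samples, and the true dictionary as its starting point.

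### 1.1 Recent Work

Rambhatla, Li and Haupt [RLH19] removed the bias of the neural rule with an iterative decoder, in the same model and under the same sparsity bound. Schnass [S15] proved local convergence of other thresholding algorithms at nearly linear sparsity for uniformly random supports. Ruetz and Schnass [RS23] did so for MOD and online dictionary learning. Their supports may be nonuniform, but consist of independent choices conditioned on the support size. Algorithms of a different kind also pass $\sqrt n$ [BKS15, AV18, NW22]. These results make it natural to suspect that the limit in [AGMM15] is an artifact of the proof.

The negative results we know concern other phenomena. Sparse representations in a known incoherent dictionary need not be unique beyond sparsity of order $\sqrt n/\mu$ [DH01], but this does not prevent decoding when the signs are random. Pali and Schnass [PS23] study spurious fixed points in which some elements are missed and others duplicated. These lie far from the truth, and a warm start avoids them. We know of no earlier sparsity lower bound for the rules of [AGMM15].

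### 1.2 Model, Notation and Results

**The Model.** We use the following noiseless case of the model of [AGMM15]. The columns of $A^*$ are unit vectors with $|\langle A_i^*,A_j^*\rangle|\le\mu/\sqrt n$ for $i\ne j$, where $\mu\ge1$. Also $n\le m=O(n)$ and $\|A^*\|=O(1)$. The code $x^*$ satisfies:

1. Its support $S$ has $|S|\le k$, $\;q_i=\Pr[i\in S]=\Theta(k/m)$ and $q_{ij}=\Pr[i,j\in S]=\Theta(k^2/m^2)$.
2. For $i\in S$ we have $x_i^*=X_i$. The $X_i$ are independent of each other and of $S$. They are $O(1)$-subgaussian, with mean $0$, variance $1$ and $|X_i|\ge C$ for a constant $C>0$. For $\pm1$ coefficients, $C=1$.

The supports are *$\varepsilon$-dependent* if $|q_{ij}-q_iq_j|\le\varepsilon q_iq_j$ for all $i\ne j$. Every instance is $O(1)$-dependent. The *triple condition* says that $\Pr[i,j,l\in S]=O(k^3/m^3)$ for distinct $i,j,l$. It is assumed in [AGMM15] for the Olshausen–Field rule, and all our hard instances satisfy it.

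A matrix $A$ is *$\delta$-close* to $A^*$ if $\|A_i-A_i^*\|\le\delta$ for all $i$. It is *$(\delta,2)$-near* if also $\|A-A^*\|\le2\|A^*\|$. The rules below commute with signed permutations of the columns, so we fix one labeling. Throughout, $n$ is sufficiently large.

> **Algorithm 1: Hebbian Update Rule with Nonlinearity $\varphi$**
>
> **Repeat** for $s=0,1,\dots$, with $p$ fresh samples each time:
>
> **Decode:** $x^{(i)}=\mathrm{threshold}_{C/2}((A^s)^Ty^{(i)})$
>
> **Update:** $A^{s+1}=A^s+\frac\eta p\sum_{i=1}^p(y^{(i)}-A^sx^{(i)})\,\varphi(x^{(i)})^T$

The threshold sets entries of magnitude below $C/2$ to zero, and $\varphi$ acts entrywise. We write the update with the descent sign, which is the one analyzed in [AGMM15]. The choice $\varphi=\mathrm{sgn}$ is their *neural rule*. The choice $\varphi(t)=t$ is their *Olshausen–Field rule* without its projection step.

Put $\tau=\eta k/m$, so that their learning rate is $\tau=\Theta(1)$. Unless we specify $p$, the average is replaced by its expectation $F(A)=\mathbf E[(y-Ax)\varphi(x)^T]$.

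**Main Theorems.** Our first result applies to every starting point and every learning rate.

**Theorem 1.** *For each $\gamma\in(0,1/2)$ there is $\delta_0>0$ with the following property. For infinitely many $n$ and all $8\sqrt n\le k\le n^{1-\gamma}$, there is an instance with $m=(2+o(1))n$, $\mu=1+o(1)$, $\pm1$ coefficients and $O(\sqrt n/k)$-dependent supports such that:*

*(a) Every matrix that is $\delta_0$-close to $A^*$ recovers the signs and support of a sample with probability at least $1-n^{-10}$.*

*(b) For every $\eta>0$, no run of the neural rule stays $\delta_0$-close to $A^*$ for more than $O(\sqrt k/\tau+\log n)$ consecutive steps. In particular, no fixed point is $\delta_0$-close to $A^*$.*

*(c) If $\tau=\Theta(1)$ and $p\ge mk\log^4n$, then from any start, with probability $1-o(1)$, one of the first $O(\sqrt k)$ iterates is not $\delta_0$-close to $A^*$.*

One might hope to repair the rule by changing $\varphi$. Call $\varphi$ *admissible* if it is odd, is positive and twice continuously differentiable on $(0,\infty)$, and grows at most polynomially at infinity. Examples are $\mathrm{sgn}$, $\tanh$, $t$ and $t^3$. The next two theorems together cover every admissible $\varphi$. In them and in Theorem 4, $\tau$ is at most a sufficiently small constant. Constants may depend on $\varphi$.

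**Theorem 2.** *Let $\varphi$ be admissible and not linear. For infinitely many $n$ there is an instance with $k\le8\sqrt n$ and $\mu=1+o(1)$ on which Algorithm 1, started at $A^*$, collapses. Within $O(n^{3/4}/\tau)$ steps it reaches a matrix whose columns all have length $\Omega(n^{1/4})$ and lie within angle $O(n^{-1/4})$ of a single direction. Every earlier iterate recovers signs and supports with probability at least $1-n^{-10}$.*

**Theorem 3.** *For infinitely many $n$ there is an instance with $k\le3\sqrt n$, $\mu=1$ and $\pm1$ coefficients on which the Olshausen–Field rule, started at $A^*$, loses a column. After $O(\sqrt n\log n/\tau)$ steps, and at all later times, that column makes an angle of $\pi/4+o(1)$ with the true one. Every iterate recovers signs and supports with probability at least $1-n^{-10}$.*

Theorems 1 and 3 are tight up to constant factors.

**Theorem 4.** *There is $c>0$, depending only on the constants of the model, such that the following holds. Let $k\le n/(\mu\log n)^2$, and let $A^0$ be $(1/\log n,2)$-near to $A^*$. Run either*

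*(a) the neural rule, on $\varepsilon$-dependent supports with $\varepsilon k\le c\sqrt n$, or*

*(b) the Olshausen–Field rule, under the triple condition and with $k\le c\sqrt n$.*

*Then for all $i$ and $s$,*
$$\|A_i^s-A_i^*\|\le(1-\Omega(\tau))^s\|A_i^0-A_i^*\|+O(k/n).$$

So for all $\mu\le n^{1/4}/\log n$, the sparsity bound for the neural rule can be improved by a factor of order $\mu\log n$ and no further. Above $\sqrt n$, in the range of Theorem 1, the rule tolerates dependence of order exactly $\sqrt n/k$. Theorems 3 and 4(b) also answer the question, left open in [AGMM15], of whether the Olshausen–Field rule needs a projection step.

## 2 Our Approach, and an Overview

We first separate learning from decoding. Let $K\ge10$ be a sufficiently large constant, depending only on $\varphi$.

**Definition 5.** A matrix $A$ *decodes* if $\|A\|\le n$ and $\Pr[\|A^Ty-x^*\|_\infty\ge C/2]\le n^{-K}$.

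Let $P_S$ be the coordinate projection onto $S$. Outside the rare event in this definition, $x=P_SA^Ty$ and $\mathrm{sgn}(x)=\mathrm{sgn}(x^*)$. All integrands below have second moments $n^{O(1)}$. So by Cauchy–Schwarz, if $A$ decodes, modifying the integrand of $F(A)$ on the rare event changes $F(A)$ by at most $n^{-10}$ in Frobenius norm. We call such errors *negligible*.

**Lemma 6.** *Suppose $\|A\|\le n$ and $\sum_{l\in S\setminus\{i\}}\langle A_i,A_l^*\rangle^2=O(1/\log^2n)$ for all $i$ and all possible $S$. Suppose also that $\max_i|\langle A_i,A_i^*\rangle-1|$ is $O(1/\log n)$, or that it is at most $1/3$ and the coefficients are $\pm1$. Then $A$ decodes.*

The proof is in Appendix A. To show that a rule fails, we will find a quantity that is forced to grow for as long as the iterates decode.

**Lemma 7.** *Let $\omega>0$ and $Z\ge2$. If $z_0,\dots,z_T\in[-Z,Z]$ satisfy $z_{s+1}\ge z_s+\omega(1+z_s^2)$, then $T=O(1/\omega+\log Z)$.*

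**Proof:** The sequence increases. At most $1+2/\omega$ terms lie in $[-1,1]$. At most $1+2^{-i}/\omega$ terms lie in each of the intervals $\pm[2^i,2^{i+1}]$. Sum over $0\le i\le\log_2Z$. ∎

### An Overview of the Construction

Our dictionary has two halves. Each column consists of a frame vector $u_j$ and a tiny multiple of a common unit vector $w$. The supports are chosen so that, in each half, the active frame vectors sum to zero. For a frame with $\mu=O(1)$, this first becomes possible at sparsity of order $\sqrt n$.

Suppose the columns in half $g$ of the estimate all have $w$-component $b_g$. The cancellation removes the linear force that would normally restore $b_g$ to its true value. What remains is the residual along $w$, which is proportional to
$$1-k_1b_1^2-k_2b_2^2,$$
where $k_g$ counts the active columns in half $g$. We use two types of support, with linearly independent count vectors $(k_1,k_2)$. An equilibrium would have to make the residual vanish for both types. We choose the counts so that this forces $b_2^2<0$. A linear certificate of this infeasibility then yields a quantity that increases at every matrix that decodes, whether or not it has this special form.

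## 3 The Hard Instance

We use a known equiangular tight frame that contains many regular simplices. See [FJKM17, FL23] for such frames. We prove the facts we need.

Let $r=2^h$ and $V=\mathbb F_2^h\times\mathbb F_2^h$. For $j=(j',j'')\in V$, put $Q(j)=j'\cdot j''$. Then $[i,j]=Q(i+j)+Q(i)+Q(j)$ is a nondegenerate bilinear form. Since $\sum_{\xi\in V}(-1)^{Q(\xi)}=r$, there are $d=(r^2-r)/2$ points with $Q(\xi)=1$. Index the coordinates of $\mathbb R^d$ by these points, and define unit vectors
$$u_j(\xi)=(-1)^{[\xi,j]}/\sqrt d\qquad(j\in V).$$

**Lemma 8.** *We have $\sum_ju_j=0$ and $\sum_ju_ju_j^T=\frac{2r}{r-1}I$. For $i\ne j$, $\;\langle u_i,u_j\rangle=-(-1)^{Q(i+j)}/(r-1)$.*

**Proof:** The first two claims follow from orthogonality of characters. For $e=i+j\ne0$,
$$d\langle u_i,u_j\rangle=\frac12\sum_{\xi\in V}\big(1-(-1)^{Q(\xi)}\big)(-1)^{[\xi,e]}=-\frac12\sum_{\xi\in V}(-1)^{Q(\xi+e)+Q(e)}=-\frac r2(-1)^{Q(e)}.\qquad∎$$

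Let $J$ be a uniformly random symmetric $h\times h$ matrix over $\mathbb F_2$ with zero diagonal. The subspace $W=\{(\xi,J\xi):\xi\in\mathbb F_2^h\}$ has $r$ cosets, each of size $r$. A *random $L$-union* is obtained by drawing $W$ and taking the union of $L$ distinct, uniformly chosen cosets.

**Lemma 9.** *A random $L$-union $U$ has the following properties.*

*(a) $\sum_{j\in U}u_j=0$ always.*

*(b) $\Pr[j\in U]=L/r$. For $i\ne j$, the probability $\pi=\Pr[i+j\in W]$ is at most $2/r$, and*
$$\Pr[i,j\in U]=\pi\frac Lr+(1-\pi)\frac{L(L-1)}{r(r-1)}.$$

*(c) Any $D$ affinely independent points all lie in $U$ with probability $O_D((L/r)^D)$.*

**Proof:** The form $Q$ vanishes on $W$. By Lemma 8, the $r$ unit vectors indexed by a coset have pairwise inner products $-1/(r-1)$. So their sum is zero, which proves (a).

We claim that $s$ linearly independent vectors all lie in $W$ with probability at most $2^{s(s+1)/2}r^{-s}$. The probability is zero unless their first components are independent. The law of $J$ is invariant under $J\mapsto T^TJT$ for invertible $T$, so we may take those components to be the first $s$ standard basis vectors. The event then prescribes the first $s$ columns of $J$, which contain $sh-s(s+1)/2$ independent bits. This proves the claim, and (b) follows.

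For (c), assume $L\ge1$ and fix a partition of the points into $D'$ classes. For this to be their partition into cosets, $D-D'$ independent differences must lie in $W$. That has probability $O_D(r^{D'-D})$. The $D'$ cosets are then all chosen with probability at most $(L/r)^{D'}$. Sum over partitions. ∎

**The instance $\mathcal I(\ell,\beta,X)$.** The parameters are an integer $2\le\ell\le r/2$, a number $0<\beta\le1/r$, and a coefficient law $X$. Put
$$t=\lfloor\sqrt{\ell/2}\rfloor,\qquad\rho=\ell/r,\qquad\alpha=\sqrt{1-\beta^2}.$$
Note that $\ell/8\le t^2\le\ell/2$ and $2t\le\ell$.

Let $\mathbb R^n=\mathbb R^d\oplus\mathbb R^d\oplus\mathbb Rw$, where $w$ is a unit vector, so $n=r^2-r+1$. The columns are indexed by two copies of $V$, called halves $1$ and $2$, so $m=2r^2$. For $j$ in half $g$, place $u_j$ in the $g$th copy of $\mathbb R^d$ and set
$$A_j^*=\alpha u_j+\beta w.$$
To draw a support, choose a uniform sign $\sigma$. Then, independently in each half $g\in\{1,2\}$, take a random $\ell_g$-union, where
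$$\ell_g=\ell+g\sigma t.$$
The nonzero coefficients are independent copies of $X$.

**Lemma 10.** *This instance has $\mu=1+o(1)$, $\|A^*\|\le2$, $|S|\le7\ell r/2$ and $q_i=\rho$. For $i\neq j$ we have $q_{ij}=(1+O(1/\ell))\rho^2$ and $q_{ij}\ge\rho^2/3$. Any three distinct indices lie in $S$ with probability $O(\rho^3)$.*

**Proof:** By Lemma 8, inner products of distinct columns have magnitude at most $1/(r-1)+1/r^2$. The eigenvalues of $A^*A^{*T}$ are $2r\alpha^2/(r-1)$ and $m\beta^2\le2$. Also $|S|\le(2\ell+3t)r$, and $\mathbf E\ell_g=\ell$ gives $q_i=\rho$.

For $i,j$ in different halves, $q_{ij}/\rho^2=1+2t^2/\ell^2$. For $i,j$ in half $g$, Lemma 9(b) gives
$$\frac{q_{ij}}{\rho^2}=\frac\pi\rho+(1-\pi)\frac r{r-1}\Big(1+\frac{g^2t^2}{\ell^2}-\frac1\ell\Big),$$
and $\pi/\rho\le2/\ell$. Up to three distinct points of $V$ are always affinely independent. So the last claim follows from Lemma 9(c) after conditioning on $\sigma$. ∎

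## 4 Analysis of the Neural Rule

Here we prove Theorem 1. Given $k$, take $\ell=\lfloor2k/(7r)\rfloor\ge2$, $\beta=1/r$ and $X=\pm1$. By Lemma 10 this is an instance of the model with the stated parameters, and $\rho=\Theta(k/m)$. Part (a) follows from the next lemma, which we prove in Appendix A.

**Lemma 11.** *There is $\delta_0=\delta_0(\gamma)\in(0,1/2)$ such that, in this instance, every matrix that is $\delta_0$-close to $A^*$ decodes.*

Our certificate is the vector $v\in\mathbb R^m$ that equals
$$v^{(1)}=1+\frac{t^2}{\ell^2}\ \text{ on half }1,\qquad v^{(2)}=-1-\frac{t^2}{2\ell^2}\ \text{ on half }2.$$
Note that $\|v\|^2\le2m$. The following is the main step.

**Lemma 12.** *If $A$ decodes and $b=A^Tw$, then $\;w^TF(A)v\ge\frac1{20}(1+\rho\|b\|^2)$.*

**Proof:** We have $\mathrm{sgn}(x^*)=x^*$ and $\mathbf E[x^*x^{*T}\mid S]=P_S$. So up to a negligible error, $F(A)$ equals
$$F_0=\mathbf E\big[(I-AP_SA^T)A^*P_S\big].$$
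By Lemma 9(a), the frame vectors cancel in $A^*P_Sv$. Hence $A^*P_Sv=Hw$, where
$$H=v^{(1)}\ell_1+v^{(2)}\ell_2=\frac{t^2}{2\ell}-\sigma t.$$
It follows that
$$w^TF_0v=\mathbf E\Big[H\Big(1-\sum_{j\in S}b_j^2\Big)\Big]=\mathbf EH-\sum_jb_j^2\,\mathbf E[H\mathbf 1_{j\in S}].$$
Now $\mathbf EH=t^2/(2\ell)$ is positive. On the other hand, for every $j$ in half $g$,
$$\mathbf E[H\mathbf 1_{j\in S}]=\frac{\mathbf E[H\ell_g]}r=\frac{t^2/2-gt^2}r\le-\rho\,\frac{t^2}{2\ell}.$$
Therefore $w^TF_0v\ge\frac{t^2}{2\ell}(1+\rho\|b\|^2)\ge\frac1{16}(1+\rho\|b\|^2)$. ∎

**Proof of Theorem 1(b):** Put $z(A)=\sqrt{\rho/(2m)}\;w^TAv$. Cauchy–Schwarz gives $z(A)^2\le\rho\|b\|^2$. Whenever $A^s$ is $\delta_0$-close, we have $|z(A^s)|\le2\sqrt m$, and Lemmas 11 and 12 give
$$z(A^{s+1})\ge z(A^s)+\omega\big(1+z(A^s)^2\big),\qquad\omega=\frac\eta{20}\sqrt{\frac\rho{2m}}=\Theta\Big(\frac\tau{\sqrt k}\Big).$$
Now apply Lemma 7. ∎

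**Proof of Theorem 1(c):** Fix a $\delta_0$-close iterate $A$, and put $\Phi=1+\rho\|b\|^2$. The increment of $w^TAv$ is $\eta$ times the average of $p$ independent copies of
$$Y=\langle w,y-Ax\rangle\,\langle v,\mathrm{sgn}(x)\rangle.$$
By Lemma 12, $\mathbf EY\ge\Phi/20$.

Let $\mathcal E$ be the event that $\|A^Ty-x^*\|_\infty<1/2$ and $|\langle v,x^*\rangle|\le\sqrt k\log n$. It fails with probability at most $2n^{-K}$. On $\mathcal E$ both $\|y\|$ and $\|x\|$ are at most $2\sqrt k$, so
$$|Y|\le2k(1+\|b\|)\log n=O(\sqrt{mk\Phi}\,\log n).$$
By Hoeffding's inequality, the average of $Y\mathbf 1_{\mathcal E}$ is within $\Phi/100$ of its mean, except with probability $e^{-\Omega(\log^2n)}$.

Always $|Y|=O(n^3)$, so $\mathbf E|Y\mathbf 1_{\mathcal E^c}|\le n^{-10}$. By Markov's inequality, the average of $Y\mathbf 1_{\mathcal E^c}$ has magnitude at most $1/100$, except with probability $O(n^{-10})$.

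Thus the average of $Y$ is at least $\Phi/40$ with probability $1-O(n^{-10})$. Take a union bound over $O(\sqrt k)$ steps and repeat the proof of (b). ∎

## 5 Other Hebbian Rules

When the rule starts at $A^*$, symmetry reduces it to a recurrence in a few variables.

**Lemma 13.** *On $\mathcal I(\ell,\beta,X)$, every iterate of Algorithm 1 started at $A^*$ has the form $A_j=a_gu_j+b_gw$ for $j$ in half $g$.*

**Proof:** Let $O$ be an orthogonal map and $\pi$ a permutation of the indices. Suppose that $OA_j^*=A^*_{\pi(j)}$ for all $j$ and that $\pi$ preserves the law of $x^*$. A change of variables in $F$ shows that the relations $OA_j=A_{\pi(j)}$ pass from each iterate to the next.

Each half has two families of such symmetries, which act trivially on the other half and on $w$:

- Translation by $e\in V$ multiplies coordinate $\xi$ by $(-1)^{[\xi,e]}$. No nonzero vector of $\mathbb R^d$ is fixed by all translations.
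- For invertible $T$, the map $(j',j'')\mapsto(Tj',T^{-T}j'')$ preserves $Q$ and the law of $W$. These maps permute the coordinates $\{\xi:Q(\xi)=1\}$ transitively. So the only vectors of $\mathbb R^d$ that they all fix are the multiples of $u_0$.

The column indexed by $0$ in half $g$ is fixed by the second family for its own half and by the translations of the other half. So it has the form $a_gu_0+b_gw$. Translating gives the other columns. ∎

Suppose $A$ has this form and $x=P_SA^Ty$. Let $i\in S$ lie in half $g$. Let $G$ be the Gram matrix of the active $u_j$ in that half, acting on the corresponding entries of $x^*$. Lemma 9(a) gives $G\mathbf 1=0$, and therefore
$$\begin{aligned}x_i&=a_g\alpha(Gx^*)_i+b_g\langle w,y\rangle,\\ \langle u_i,y-Ax\rangle&=\alpha\big((G-a_g^2G^2)x^*\big)_i,\\ \langle w,y-Ax\rangle&=(1-\ell_1rb_1^2-\ell_2rb_2^2)\langle w,y\rangle.\end{aligned}\tag{1}$$
In the rest of this section $\ell=2$. By Lemma 8, $\|G-I\|\le2$, and each row of $G-I$ has squared norm $O(1/r)$.

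### 5.1 Nonlinear Rules Collapse

The relevant quantity is $\chi=\mathbf E[X\varphi(X)-\varphi'(X)]$. It also governs the Hebbian rules of Hyvärinen and Oja for independent component analysis [HO98].

**Lemma 14.** *If $\varphi$ is admissible and not linear, there is a symmetric law $X$ of variance $1$, supported on finitely many nonzero values, with $\chi\ne0$.*

**Proof:** Put $\psi(s)=s\varphi(s)-\varphi'(s)$. For $0<s<1<s'$ there is a symmetric law of variance $1$ on $\{\pm s,\pm s'\}$. It has $\chi=0$ exactly when $\psi(s)/(s^2-1)=\psi(s')/(s'^2-1)$.

If this holds for all such $s,s'$, then $\psi(s)=c(s^2-1)$ on $(0,\infty)$ for some constant $c$. The solutions of this differential equation are $\varphi(s)=cs+c'e^{s^2/2}$. Polynomial growth forces $c'=0$, so $\varphi$ is linear. ∎

**Proof of Theorem 2:** Use $\mathcal I(2,1/n,X)$ with $X$ from Lemma 14, and $k=7r$. The pair $(\ell_1,\ell_2)$ is equally likely to be $(3,4)$ or $(1,0)$. We compute the update in the region
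$$|a_g-1|\le n^{-1/5},\qquad|b_g|\le n^{1/4}\qquad(g=1,2),$$
which contains $A^*$.

Fix $i$ in half $g$, and put $c_l=\langle A_i,A_l^*\rangle=a_g\alpha\langle u_i,u_l\rangle+b_g\beta$. For every support containing $i$,
$$c_i=1+O(n^{-1/5}),\qquad\max_{l\ne i}|c_l|=O(n^{-1/2}),\qquad\sum_{l\in S\setminus\{i\}}c_l=-1+o(1).\tag{2}$$
The last equation uses Lemma 9(a) and $k|b_g|\beta=O(n^{-1/4})$. By Lemma 6, $A$ decodes.

At negligible cost we may therefore take $x=P_SA^Ty$. We may also replace $\varphi$ by a compactly supported $C^2$ function $\tilde\varphi$ that vanishes near $0$ and agrees with $\varphi$ for $C/2\le|s|\le\max|X|+C/2$. Conditioned on $S\ni i$, we have $x_i=\sum_{l\in S}c_lX_l$. By (2), $x_i-X_i$ tends to $0$ in $L^2$, uniformly over supports and over the region.

*The frame components stay put.* With $N=G-I$ we have
$$G-a_g^2G^2=(1-a_g^2)I+(1-2a_g^2)N-a_g^2N^2.$$
The rows of $N$ and $N^2$ have norm $O(n^{-1/4})$. Write $\kappa=\mathbf E[X\varphi(X)]>0$, and let $\Delta$ denote the change in one step. By (1),
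$$\Delta a_g=\eta\rho\big[(1-a_g^2)(\kappa+o(1))+O(n^{-1/4})\big].$$
Since $\eta\rho=\Theta(\tau)$ is small, this preserves $|a_g-1|\le n^{-1/5}$.

*The common components run away.* For $l\in S\setminus\{i\}$, Taylor expansion in $X_l$ gives
$$\mathbf E[X_l\tilde\varphi(x_i)\mid S]=c_l\,\mathbf E[\tilde\varphi'(x_i)\mid S]+O(c_l^2).$$
Sum over $l$, use (2), and add the term $l=i$, which is $\kappa+o(1)$. Since $\langle w,y\rangle=\beta\sum_{l\in S}X_l$, we obtain
$$\mathbf E[\langle w,y\rangle\tilde\varphi(x_i)\mid S]=\beta(\chi+o(1)).$$

Put $z_g=\mathrm{sgn}(\chi)\sqrt r\,b_g$ and $\omega=\eta\beta|\chi|/\sqrt r=\Theta(\tau n^{-3/4})$. By (1) and $\Pr[i\in S\mid\sigma]=\ell_g/r$,
$$\Delta z_g=\omega\Big(\mathbf E[\ell_g(1-\ell_1z_1^2-\ell_2z_2^2)]+o(1+\|z\|^2)\Big).$$
Explicitly,
$$\begin{aligned}\Delta z_1&=\omega\big(2-5z_1^2-6z_2^2+o(1+\|z\|^2)\big),\\ \Delta z_2&=\omega\big(2-6z_1^2-8z_2^2+o(1+\|z\|^2)\big).\end{aligned}\tag{3}$$
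The quantity $\zeta=(10z_1-9z_2)/14$ satisfies $|\zeta|\le\|z\|$ and
$$\Delta\zeta=\frac\omega{14}\big(2+4z_1^2+12z_2^2+o(1+\|z\|^2)\big)\ge\frac\omega{14}(1+\zeta^2).$$
By Lemma 7, the iterates first leave the region at a time $T=O(1/\omega)$. They can only leave through $\max_g|b_g|>n^{1/4}$.

Summing (3) shows that, for both $g$,
$$z_g(T)=O(1)-\Theta\Big(\omega\sum_{s<T}\|z(s)\|^2\Big).$$
So at time $T$, the numbers $b_1$ and $b_2$ have the same sign and both have magnitude $\Omega(n^{1/4})$. Since $a_g=1+o(1)$, this proves the theorem. ∎

The growth in length is not the cause of the failure.

**Proposition 15.** *Suppose the neural rule rescales every column to unit length after each step, and $\tau$ is at most a small constant. Start it at $A^*$ on $\mathcal I(2,1/r,\pm1)$. Within $O(n^{1/4}/\tau)$ steps it reaches a matrix in which every column has error $\Omega(1)$.*

**Proof:** Rescaling respects the symmetries, so Lemma 13 applies. Let $c_0$ be a small constant. While $\max_g|b_g|\le c_0$, we have $a_g=\sqrt{1-b_g^2}$, and $A$ decodes by Lemma 6.

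Put $z_g=\sqrt r\,b_g$. Before rescaling, (1) gives (3) with negligible error and $\omega=\eta\beta/\sqrt r=\Theta(\tau n^{-1/4})$. It also gives $\Delta a_g=\eta\rho\alpha(1-a_g^2+O(1/r))$. So $\Delta a_g$ and $\Delta b_g$ are both $O(\tau(1+\|z\|^2)/r)$.

Rescaling therefore multiplies the column by $1+O(\tau(1+\|z\|^2)/r)$. After it, (3) holds with error $O(c_0)(1+\|z\|^2)$ in place of $o(1+\|z\|^2)$. For small $c_0$, the argument following (3) is unchanged. It shows that both $|b_g|$ reach $\Omega(c_0)$. ∎

### 5.2 The Olshausen–Field Rule

For linear $\varphi$ we always have $\chi=0$, and the rule fails for a different reason. The frame columns jointly run Oja's rule [O82] and learn the direction $w$. They then explain the $w$-component of any other column, which pushes that column away from its true position.

**Proof of Theorem 3:** Let $\mathbb R^n=\mathbb R^d\oplus\Pi$, where $\Pi$ is a plane with orthonormal basis $w,w'$. Take one copy of the columns $A_j^*=\alpha u_j+\beta w$, with $\beta=1/r$. Add one more column,
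$$A_\circ^*=z=(w+w')/\sqrt2.$$
The support is a random $2$-union, together with $\circ$ independently with probability $\rho=2/r$. The coefficients are $\pm1$. By Lemmas 8 and 9, this is an instance of the model with $k=2r+1\le3\sqrt n$ and $\mu=1$, and it satisfies the triple condition.

The proof of Lemma 13 shows that every iterate has the form
$$A_j=au_j+f/\sqrt{2r},\qquad A_\circ=c,\qquad f,c\in\Pi.$$
Here $A_\circ\in\Pi$ because it is fixed by all translations. Initially $a=\alpha$, $f=\sqrt\rho\,w$ and $c=z$. Write $f=f_1w+f_2w'$, and put
$$\theta=\eta\rho\le\tfrac1{10},\qquad\lambda=\langle c,z\rangle,\qquad e=(I-ff^T-cc^T)z.$$

We prove by induction that, at all times,
$$|a-1|=O(\rho),\quad\|e\|=O(\rho),\quad\sqrt\rho\le f_1\le1+O(\rho),\quad|f_2|=O(\rho\log n),\quad\lambda>0.\tag{4}$$
The constants are chosen in the order listed. These conditions hold initially. By the definition of $e$,
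$$\lambda c=(I-ff^T)z-e,\qquad\lambda^2=1-\langle f,z\rangle^2-\langle e,z\rangle.\tag{5}$$
Under (4), these give $\lambda^2\ge1/2-o(1)$ and $\lambda^2\|c\|^2\le\lambda^2+o(1)$. Hence $0.7\le\lambda\le\|c\|\le1.01$, and $A$ decodes by Lemma 6.

*The update.* Let $y'$ be the projection of $y$ onto $\Pi$. As in (1), the part of the residual in $\Pi$ is $(I-ff^T-\mathbf 1_{\circ\in S}cc^T)y'$. The active outputs are
$$x_j=a\alpha(Gx^*)_j+\langle f,y'\rangle/\sqrt{2r},\qquad x_\circ=\langle c,y'\rangle.$$
Conditioned on $S$, the vector $y'$ has covariance $\rho ww^T+\mathbf 1_{\circ\in S}zz^T$. It is uncorrelated with $Gx^*$, because $G\mathbf 1=0$. The diagonal entries of $G^2$ and $G^3$ are $1+O(\rho)$. Taking expectations gives
$$\begin{aligned}\Delta a&=\theta\alpha^2a\,(1-a^2+O(\rho)),\\ \Delta c&=\theta(\lambda e+O(\rho)),\\ \Delta f&=\theta\rho\big(f_1(I-ff^T)w+\langle f,z\rangle e+O(\rho)\big),\end{aligned}\tag{6}$$
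with absolute implied constants. The first equation preserves $|a-1|=O(\rho)$. The second shows that $\lambda$ changes by $o(1)$, so it stays positive.

*The residual $e$ stays small.* Put $M=\lambda^2I+\lambda cz^T$. By (6), the next value of $e$ is
$$(I-\theta M)e+O(\theta\rho+\theta^2\|e\|^2).$$
The symmetric part of $M$ has least eigenvalue $\lambda(3\lambda-\|c\|)/2\ge1/3$, and $\|M\|\le2.1$. Hence $\|I-\theta M\|\le1-\theta/10$. This preserves $\|e\|=O(\rho)$.

*The vector $f$ approaches $w$.* The last equation of (6) now reads
$$\Delta f_1=\theta\rho\big(f_1(1-f_1^2)+O(\rho)\big),\qquad\Delta f_2=\theta\rho\big(-f_1^2f_2+O(\rho)\big).$$
While $\sqrt\rho\le f_1\le1/2$, each step multiplies $f_1$ by at least $1+\theta\rho/2$. This phase lasts $O(\log n/(\theta\rho))$ steps, during which $|f_2|=O(\rho\log n)$.

Afterwards $f_1$ stays at least $1/2$. Each of $|1-f_1|$ and $|f_2|$ is then multiplied by at most $1-\theta\rho/4$ per step, up to an additive $O(\theta\rho^2)$. This completes the induction.

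It also shows that $f=w+O(\rho)$ after $O(\log n/(\theta\rho))=O(\sqrt n\log n/\tau)$ steps, and at all later times. By (5), $c=w'+O(\rho)$ from then on. The angle between $w'$ and $z$ is $\pi/4$. ∎

## 6 A Matching Convergence Theorem

We follow the plan of [AGMM15]: derive the form of the update, show that each column makes progress, and show that nearness is maintained. In part (a) we split the matrix of pair probabilities into a product part and a remainder. The same split appears in the discussion of nearly independent supports in [RS23].

In this section $\rho=k/m$, $\delta=1/\log n$ and $\lambda_i=\langle A_i,A_i^*\rangle$.

**Lemma 16.** *Under the hypotheses of Theorem 4, let $A$ be $(\delta,2)$-near to $A^*$. Then the $i$th column of the update is*
$$\eta F(A)_i=t_i(A_i^*-\lambda_iA_i)+\tau Z_i,$$
*where $t_i=\Theta(\tau)$, $\|Z_i\|=O(\rho)$ and $\|Z\|=O(c)+o(1)$.*

**Proof:** We have $\sum_{l\in S\setminus\{i\}}\langle A_i,A_l^*\rangle^2\le2k\mu^2/n+2\delta^2\|A^*\|^2$. So $A$ decodes by Lemma 6, and we absorb the negligible errors into $Z$.

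Write $A^TA^*=\Lambda+N$, where $\Lambda=\mathrm{diag}(\lambda_i)$ and $N$ has zero diagonal. Nearness gives $\|A\|,\|N\|=O(1)$, and so $\|N\|_F=O(\sqrt n)$. Put $D=\mathrm{diag}(q_i)$, $N_S=P_SNP_S$ and $R=\mathbf EN_S$.

Then $R_{ij}=q_{ij}N_{ij}$, so all rows and columns of $R$ have norm $O(\rho^2)$. Moreover,
$$\|R\|\le\|DND\|+\|R-DND\|_F=O\big(\rho^2(1+\varepsilon\sqrt n)\big).\tag{7}$$

For the neural rule, put $\nu_i=\mathbf E|X_i|=\Theta(1)$. Then
$$F(A)=\big((A^*-A\Lambda)D-AR\big)\,\mathrm{diag}(\nu_i).$$
Since $\eta=\tau/\rho$, the claim follows from (7), with $t_i=\eta q_i\nu_i$.

For the Olshausen–Field rule, put $R'=\mathbf E[N_SN_S^T]$. Substituting $x=(\Lambda P_S+N_S)x^*$ gives
$$F(A)=(A^*-A\Lambda)\Lambda D+A^*R^T-A(R\Lambda+\Lambda R^T+R').$$
The diagonal entries of $R'$ are $\sum_lq_{il}N_{il}^2=O(\rho^2)$. By the triple condition and Cauchy–Schwarz, its other entries are $O(\rho^3)$.

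So the columns of $R'$ have norm $O(\rho^2+\rho^3\sqrt m)=O(\rho^2)$, and $\|R'\|=O(\rho^2+\rho^3m)$. Together with (7) for $\varepsilon=O(1)$, this gives $\|Z\|=O(\rho+k/\sqrt n+k^2/n)$. The claim follows with $t_i=\eta q_i\lambda_i$. ∎

**Proof of Theorem 4:** Suppose $A^s$ is $(\delta,2)$-near. Let $E=A^s-A^*$ and $E'=A^{s+1}-A^*$. Since $\lambda_i-1=\langle E_i,A_i^*\rangle$, Lemma 16 gives
$$E_i'=\big(I-t_i(\lambda_iI+A_i^*A_i^{*T})\big)E_i+\tau Z_i.$$
For small $\tau$ the matrix in this equation has norm $1-t_i\lambda_i$. Hence
$$\|E_i'\|\le(1-\Omega(\tau))\|E_i\|+O(\tau\rho).\tag{8}$$
As $\rho=o(\delta)$, the next iterate is $\delta$-close.

In matrix form, the same equation is
$$E'=E\,\mathrm{diag}(1-t_i\lambda_i)-A^*\mathrm{diag}(t_i(\lambda_i-1))+\tau Z.$$
So for small enough $c$,
$$\|E'\|\le2(1-\Omega(\tau))\|A^*\|+O(\tau\delta)+\tau\|Z\|\le2\|A^*\|.$$
By induction every iterate is $(\delta,2)$-near. Iterating (8) proves the theorem. ∎

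Sampling error of Frobenius norm $n^{-10}$ can also be absorbed into $Z$. By Chebyshev's inequality, Theorem 4 therefore holds with high probability for any polynomial number of steps, given polynomially many samples per step.

## Conclusions

The $\sqrt n$ limit of the neural rule is real, and it comes from feeding a linear reconstruction back into the update when the supports are slightly correlated. Our lower bounds concern Algorithm 1 and not the learning problem itself. In the instance of Theorem 1, the signed average $\mathbf E[y\,\mathrm{sgn}(x_i)]/q_i$, of the kind used in [S15], recovers $A_i^*$ up to a vanishing error from any matrix that decodes. Our results do not rule out stopping the rule early. They also do not cover the projected and unbiased rules of [AGMM15] or the iterative decoder of [RLH19]. What are the sparsity limits of those rules when only pair probabilities are controlled?

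## Appendix A: Threshold Decoding

Lemma 6 is the usual random-sign argument, as in [AGMM15, S15].

**Proof of Lemma 6:** Condition on $S$. Then
$$(A^Ty-x^*)_i=(\langle A_i,A_i^*\rangle-1)x_i^*+\sum_{l\in S\setminus\{i\}}\langle A_i,A_l^*\rangle X_l.$$
The sum is subgaussian with variance proxy $O(1/\log^2n)$. So its magnitude is less than $C/8$ with probability $1-e^{-\Omega(\log^2n)}$. In the first case of the lemma, the same holds for the first term. In the second case, $C=1$ and that term has magnitude at most $1/3$. Take a union bound over $i$. ∎

To obtain a constant radius, we also use the randomness of the support.

**Proof of Lemma 11:** Clearly $\|A\|\le n$. Fix $i$ and put $c=A^{*T}(A_i-A_i^*)$, so that $\|c\|\le2\delta_0\le1$. Then
$$(A^Ty-x^*)_i=\sum_{l\in S\setminus\{i\}}\langle A_i^*,A_l^*\rangle X_l+\sum_{l\in S}c_lX_l.$$
Conditioned on $S$, the first sum is a Rademacher sum of variance $O(k/n)=O(n^{-\gamma})$. So its magnitude is at most $1/8$ with probability $1-n^{-\omega(1)}$.

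Let $D=\lceil2(K+2)/\gamma\rceil$. Let $Y_g$ be the sum of $c_l^2$ over the active indices in half $g$, with the $2^D$ largest terms omitted. The affine span of fewer than $D$ points of $V$ has at most $2^D$ elements. Choosing points one at a time therefore gives
$$Y_g^D\le\sum c_{l_1}^2\cdots c_{l_D}^2,$$
where the sum is over ordered, affinely independent $D$-tuples of active indices in half $g$.

By Lemma 9(c), the right side has expectation $O_D(\rho^D)$. Since $\rho=O(n^{-\gamma})$, Markov's inequality gives
$$\Pr[Y_g>\sqrt\rho]=O_D(\rho^{D/2})=O(n^{-K-2}).$$

Suppose $Y_1,Y_2\le\sqrt\rho$. Then the terms of $\sum_{l\in S}c_lX_l$ that were not omitted have total variance at most $2\sqrt\rho$. Their sum has magnitude at most $1/8$ with probability $1-n^{-\omega(1)}$.

By Cauchy–Schwarz, the omitted terms contribute at most $2^{(D+1)/2}\cdot2\delta_0$. This is at most $1/8$ for a suitable $\delta_0(\gamma)$. The total is at most $3/8<1/2$, and a union bound over $i$ completes the proof. ∎
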